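\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\Sch}{\mathcal S}
\newcommand{\Tv}{T^{\mathrm{vec}}}
\newcommand{\Ta}{T^{\mathrm{aux}}}
\newcommand{\Tp}{T_{n,\mathrm{prof}}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\VEL}{V_{\mathrm{EL}}}

\title{The Sharp Mixing Penalty for Anytime-Valid Profile Empirical Likelihood under Adaptive Human Auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}

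\begin{document}
\maketitle

\begin{abstract}
Annotations from large language models (LLMs) can be corrected by a small number of adaptively chosen human audits.
In this setting, Gao, Hu, Liu and Zhou (2026) combined $q$ estimating equations into an $e$-process whose doubled logarithm matches the profile empirical-likelihood statistic up to the scalar penalty $\log n$.
Their expansion is asymptotic and is stated at the true mean.
We study the penalty at every candidate mean.
We subtract an explicit, observable quantity from the empirical-likelihood dual and prove that this gives an exact $e$-process.
Under the assumptions of Gao et al., its penalty at distance $\Delta$ from the truth is at most $q\log(1+n\Delta^2)+O_p(\log\log n)$, uniformly in $\Delta$.
Their expansion can therefore be achieved, with no remainder, on the whole window $|\Delta|\le n^{-\nu}$ for any $\nu>(q-1)/(2q)$.
If the audit design is refitted at $K$ prespecified times, the penalty is at most $\log n+O_p(K+\log\log n)$ over the entire parameter space.
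This bound has a finite-sample form and needs no covariance assumption.
For $q\ge3$, a lower bound for arbitrary $e$-values shows that the coefficient $q$ and the window exponent are optimal.
It also shows that a global penalty $\{1+o_p(1)\}\log n$ can be guaranteed if and only if the refits occupy $o(\log n)$ dyadic time intervals.
\end{abstract}

\section{Introduction}

LLM judges can label every item in a data stream at little cost, but the quantity of interest is usually defined by human labels.
A practical compromise is to send a random subset of items to human auditors and to use the LLM outputs as auxiliary information.
The audit rule and the auxiliary predictor are refitted as labels accumulate, and the analyst may stop at any time.
Inference must then combine several estimating equations while remaining valid under adaptive design and optional stopping.

At a fixed sample size, the standard way to combine $q$ equations for a scalar mean $\mu_0$ is the profile empirical-likelihood statistic $\Tp(\mu)$.
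\citet{gao2026} asked how much of this statistic an anytime-valid procedure can retain.
They bet on a predictably learned projection of the equations.
Their main result, Theorem~4.6, shows that the resulting $e$-process $E_n^{\mathrm{proj}}$ satisfies
\begin{equation}
2\log E_n^{\mathrm{proj}}(\mu_0)+\log n-C=\Tp(\mu_0)+o_p(1)
\label{eq:source}
\end{equation}
for a constant $C$, provided that the average conditional covariance has a positive definite limit and a clipping constant is large enough.
The penalty is $\log n$, whereas a smooth mixture over all $q$ multipliers pays $q\log n$.

In this article, we ask what happens at candidate means other than $\mu_0$.
These are the values that a confidence sequence has to reject.
The projection does not retain the profile statistic there: at a fixed false mean its loss can grow linearly in $n$ (Remark~\ref{rem:linear}).
We show that a different construction keeps the scalar penalty over the whole parameter space, and that the frequency of refitting decides when this is possible.

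\subsection{Related Works}

Prediction-powered inference \citep{angelopoulos2023} corrects machine predictions with human labels, and active inference \citep{zrnic2024} also chooses which labels to collect.
Empirical likelihood \citep{owen1988,qin1994} combines overidentified moment conditions efficiently.
\citet{karampatziakis2021} read its dual, with an auxiliary constraint and a restricted set of multipliers, as the log wealth of a bettor, building on \citet{waudby2024}.
The closest work is \citet{gao2026}, whose model and estimating equations we adopt.
Away from $\mu_0$, their Corollary~4.2 gives a limit law at distance $n^{-1/2}$ and the leading term of the evidence at larger vanishing distances.
The error in the latter expansion is too large to identify the penalty.

Universal portfolios \citep{cover1996} give a pathwise penalty of $\log n$ per multiplier.
Priors concentrated near zero \citep{robbins1970} and stitching \citep{howard2021} replace $\log n$ by an iterated logarithm near the null.
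See \citet{orabona2024} and \citet{agrawal2026} for scalar betting, and \citet{whitehouse2023} for vector processes.
Our upper bound for arbitrary designs applies these known ideas.
At a fixed false mean, however, this approach still pays for all $q$ multipliers.
To avoid that cost we use the fact that an $e$-process need only be dominated by a supermartingale, which may depend on the unknown null law \citep{ramdas2023}.
\citet{corenflos2026} studies a related iterated-logarithm cost of anytime validity in a Gaussian model with a nuisance parameter.

Adaptively chosen covariates can inflate a self-normalized least-squares statistic to order $\log n$ \citep{lai1982,lattimore2023}.
Conditioning batch by batch is a standard way to handle adaptivity \citep{zhang2020}.
Our lower bound transfers the inflation mechanism to auxiliary moments, quantifies it for every refitting schedule, and combines it with the averaging argument of \citet{rissanen1984}.

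\subsection{Contributions}

We construct an $e$-process by penalizing the empirical-likelihood dual directly.
It estimates no direction and is exactly valid under adaptive auditing (Theorem~\ref{thm:valid}).

Our main result, Theorem~\ref{thm:main}, bounds its loss relative to the profile statistic simultaneously over all candidate means.
Under the conditions of \eqref{eq:source}, the loss at $\mu_0$ falls from $\log n$ to $\{2+o_p(1)\}\log\log n$.
A truncated version satisfies \eqref{eq:source} with no remainder on a window that is polynomially wider than $n^{-1/2}$ (Corollary~\ref{cor:window}).
With $K$ refits, the loss is at most $\log n+O_p(K+\log\log n)$ everywhere.
This holds without covariance stabilization, nonsingularity or consistent fitting.
The key step is Lemma~\ref{lem:frozen}: between two refits, subtracting the auxiliary statistic pays for maximizing over all auxiliary multipliers, up to a constant.

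Theorem~\ref{thm:lower} gives the converse for all $e$-values, including those that know the design, the sample size and a one-parameter model for the data.
It shows that the window exponent is optimal, and it characterizes the schedules that admit a global scalar penalty (Corollary~\ref{cor:sharp}).

\subsection{Organization}

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:method} defines the procedure.
Section~\ref{sec:theory} states the upper and lower bounds.
Section~\ref{sec:conclusion} discusses limitations.
The article is theoretical, and the appendix contains the proofs.

\section{Problem Formulation}
\label{sec:setup}

Let $(Z_t,Y_t)$, $t\ge1$, be i.i.d.
Here $Z_t$ consists of an item and its LLM judgments, and $Y_t\in[0,1]$ is its human label.
The target is $\mu_0=\E[Y_t]$, which lies in a compact interval $\Theta\subseteq[0,1]$.
After seeing $Z_t$ and the history $\F_{t-1}$, the analyst chooses an audit probability $\pi_t$ and an auxiliary vector $h_t\in\R^r$, where $r\ge1$.
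We call the sequence $(\pi_t,h_t)$ the \emph{design}.
The audit indicator is $R_t=\mathbf 1\{U_t\le\pi_t\}$ with $U_t$ uniform on $(0,1)$, and $\F_t=\sigma(\F_{t-1},Z_t,R_t,R_tY_t)$.

Following \citet{gao2026}, put $q=r+1$ and
\[
A_t(\mu)=\frac{R_t}{\pi_t}(Y_t-\mu),\qquad
B_t=\Bigl(\frac{R_t}{\pi_t}-1\Bigr)h_t,\qquad
G_t(\mu)=\begin{pmatrix}A_t(\mu)\\B_t\end{pmatrix}\in\R^q.
\]
Let $\mathcal R_n(\mu)$ be the maximum of $\prod_{t\le n}np_t$ over probability vectors with $\sum_tp_tG_t(\mu)=0$, and let it be zero if there is no such vector.
The profile statistic is
\[
\Tp(\mu)=-2\log\Bigl\{\mathcal R_n(\mu)\Big/\sup_{\mu'\in\Theta}\mathcal R_n(\mu')\Bigr\}.
\]

A nonnegative adapted family $E_n(\mu)$ is an \emph{$e$-process} if, under each law in the model, $E_n(\mu_0)$ is bounded above by a nonnegative supermartingale with initial value at most one.
By Ville's inequality, the sets $\mathcal C_n=\{\mu\in\Theta:E_n(\mu)<1/\alpha\}$ then cover $\mu_0$ at all times with probability at least $1-\alpha$.
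We seek an $e$-process for which $2\log E_n(\mu)$ falls as little as possible below the profile statistic, for every $\mu$.

\section{Methodology}
\label{sec:method}

The procedure has three ingredients: a restricted dual form of the profile statistic, a charge for each segment of the design, and a penalty built from these charges.

\subsection{The Restricted Profile Statistic}

Let $C_G$ be a deterministic bound on $\|G_t(\mu)\|$ over all $t$ and $\mu\in\Theta$.
Write $g_t(\mu)=G_t(\mu)/C_G=(a_t(\mu),b_t^\top)^\top$.
This rescaling leaves $\mathcal R_n$ unchanged.
Let $\Ball(x)$ be the closed Euclidean ball of radius $x$ about zero.
Fix $L\ge4$ and a compact convex set $\Lambda\subset\R^q$ such that
\begin{equation}
\Ball(1/L)\subseteq\Lambda\subseteq\Ball(L),\qquad
1+\lambda^\top g_t(\mu)\ge3/L\quad\text{for all }\lambda\in\Lambda\text{ and all possible values of }g_t(\mu).
\label{eq:safe}
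\end{equation}
The ball $\Ball(\eta)$, $\eta\in(0,1)$, used by \citet{gao2026} qualifies with $L=\max\{4,1/\eta,3/(1-\eta)\}$.
Larger sets adapted to the range of $g_t$ are also allowed.

Write $\lambda=(\beta,\kappa)\in\R\times\R^r$.
For an interval $I$ of times, let $\ell_I(\lambda;\mu)=\sum_{t\in I}\log\{1+\lambda^\top g_t(\mu)\}$, and abbreviate $\ell_n=\ell_{(0,n]}$.
Define
\[
\Tv_n(\mu)=2\max_{\lambda\in\Lambda}\ell_n(\lambda;\mu),\qquad
\Ta(I)=2\max_{(0,\kappa)\in\Lambda}\sum_{t\in I}\log(1+\kappa^\top b_t),
\]
and set
\[
T_n(\mu)=\Tv_n(\mu)-\Ta((0,n]).
\]
This is the dual form of $\Tp(\mu)$ with multipliers restricted to $\Lambda$.
Some restriction is unavoidable in a finite-sample statement, because $\Tp(\mu_0)$ can be infinite with positive probability.
Theorem~\ref{thm:main} shows that the two statistics agree on a fixed neighborhood of $\mu_0$ with probability tending to one.

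\subsection{Refitting Schedules and Segment Charges}

A \emph{schedule} is a deterministic set $\Sch\subseteq\mathbb N=\{1,2,\ldots\}$.
The design \emph{follows} $\Sch$ if $(\pi_t,h_t)=\mathsf d_s(Z_t)$, where $s$ is the largest element of $\Sch\cup\{0\}$ smaller than $t$, and $\mathsf d_s$ is an $\F_s$-measurable random function.
Nothing is assumed about how $\mathsf d_s$ is fitted.
Every adaptive design follows $\Sch=\mathbb N$.
Let
\[
D_n=\#\bigl\{j\ge0:\Sch\cap[1,n)\cap[2^j,2^{j+1})\ne\emptyset\bigr\}
\]
count the dyadic intervals in which a refit has occurred.

Partition time into deterministic segments $(t_{k-1},t_k]$ with $t_0=0$; the last segment may be infinite.
Each segment is declared either \emph{frozen}, which requires $\Sch\cap(t_{k-1},t_k)=\emptyset$, or \emph{free}, which requires $t_k<\infty$.
Let $K_n=\#\{k:t_{k-1}<n\}$.
We use two partitions.
\begin{itemize}
\item The \emph{refit partition} cuts at the elements of $\Sch$ and declares every segment frozen. Then $K_n=1+|\Sch\cap[1,n)|$.
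\item The \emph{dyadic partition} declares $(2^j,2^{j+1}]$ free whenever $\Sch$ meets $[2^j,2^{j+1})$. The maximal remaining intervals are frozen. Then $K_n\le2D_n+3$.
\end{itemize}

Let $\varrho_s$ be the smallest eigenvalue of $\sum_{t\le s}b_tb_t^\top$.
The charge of segment $k$ at time $n$ and the total charge are
\[
\chi_{k,n}=\begin{cases}
\Ta((t_{k-1},t_k\wedge n])&\text{if the segment is frozen},\\[2pt]
r\log\dfrac{r+t_k}{r+\varrho_{t_{k-1}}}&\text{if it is free},
\end{cases}
\qquad
\mathcal A_n=\sum_{k\le K_n}(\chi_{k,n}+9r\log L).
\]
The total charge is observable and does not depend on $\mu$.

\subsection{Penalized Empirical-Likelihood Confidence Sequences}

Let $\widehat\lambda_n(\mu)$ be the maximizer of least norm in the definition of $\Tv_n(\mu)$, and put
\[
\xi_n(\mu)=\max\{1,L^2(q+n)\|\widehat\lambda_n(\mu)\|^2\},\qquad
\omega_n=2\log(4+\log_2n)+4\log\log(4+\log_2n)+5.
\]
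Note that $\omega_n=\{2+o(1)\}\log\log n$.
Writing $\xi=\xi_n(\mu)$, define
\begin{equation}
\begin{aligned}
\pen_n(\mu)&=\log\xi+\min\{r\log(25\xi),\mathcal A_n\}+4\log(3+\log\xi)+\omega_n,\\
E_n(\mu)&=\exp\bigl[\{\Tv_n(\mu)-\pen_n(\mu)\}/2\bigr].
\end{aligned}
\label{eq:E}
\end{equation}
Once $\mathcal A_n$ is known, evaluating $E_n(\mu)$ requires one concave maximization and no integration.

The term $\log\xi$ pays for the multiplier $\beta$, and the minimum pays for the $r$ auxiliary multipliers.
To see why $\mathcal A_n$ can replace $r\log(25\xi)$, regard $1+\beta a_t+\kappa^\top b_t$ as a density that tilts the null law.
On a frozen segment, the tilted mean of $b_t$ is a fixed affine function of $\kappa$.
For each $\beta$, only a small ellipsoid of values of $\kappa$ is therefore compatible with a small auxiliary statistic.
Subtracting $\Ta$ discounts all other values at a Gaussian rate.
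The center of the ellipsoid depends on the unknown law, but it enters only the dominating supermartingale and is never estimated.

\section{Theoretical Justification}
\label{sec:theory}

We first establish validity, then compare $E_n$ with the profile statistic, and finally show that the comparison cannot be improved.

\subsection{Anytime Validity}

The first two conditions are Conditions~4.1 and~4.2 of \citet{gao2026}.

\begin{condition}
\label{cond:basic}
The pairs $(Z_t,Y_t)$ are i.i.d., $Y_t\in[0,1]$, and $\mu_0$ is interior to $\Theta$.
The $U_t$ are i.i.d.\ uniform.
The two sequences and $\F_0$ are mutually independent.
The pair $(\pi_t,h_t)$ is $\sigma(\F_{t-1},Z_t)$-measurable, with $\underline\pi\le\pi_t\le1$ and $\|h_t\|\le C_h$ for constants $\underline\pi>0$ and $C_h<\infty$.
\end{condition}

\begin{condition}
\label{cond:cov}
The average $n^{-1}\sum_{t\le n}\E[G_t(\mu_0)G_t(\mu_0)^\top\mid\F_{t-1}]$ converges in probability to a deterministic positive definite matrix $\Omega$.
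\end{condition}

\begin{condition}
\label{cond:as}
Almost surely, $\liminf_n\varrho_n/n>0$.
\end{condition}

In the upper bounds, Condition~\ref{cond:as} serves only to control the charges of free segments.
It holds whenever the convergence in Condition~\ref{cond:cov} is almost sure.
We write $\VEL=1/(\Omega^{-1})_{11}$ for the efficient variance.
In asymptotic statements, $r$ and $L$ are fixed.

\begin{theorem}
\label{thm:valid}
Suppose that Condition~\ref{cond:basic} holds and that the design follows $\Sch$.
For any partition into frozen and free segments, \eqref{eq:E} is an $e$-process.
In particular, $\Pp(\mu_0\in\mathcal C_n\text{ for all }n\ge1)\ge1-\alpha$.
\end{theorem}

\subsection{Uniform Comparison with Profile Empirical Likelihood}

The loss relative to the profile statistic is
\[
\Gap_n(\mu)=T_n(\mu)-2\log E_n(\mu)=\pen_n(\mu)-\Ta((0,n]).
\]

\begin{theorem}
\label{thm:main}
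Assume the conditions of Theorem~\ref{thm:valid}.
\begin{enumerate}
\item[(i)] Let $\bar\xi_n=L^4(q+n)$. For every $n$ and on every sample path,
\begin{equation}
\sup_{\mu\in\Theta}\Gap_n(\mu)\le\log\bar\xi_n+4\log(3+\log\bar\xi_n)+\omega_n+\bigl\{\mathcal A_n-\Ta((0,n])\bigr\}.
\label{eq:global}
\end{equation}
For the refit partition, $\E[\mathcal A_n]\le25rK_n\log L$, and the term in braces equals $9r\log L$ if $\Sch=\emptyset$.
For the dyadic partition, $\mathcal A_n=O_p(1+D_n)$ under Condition~\ref{cond:as}.

\item[(ii)] Suppose also that Condition~\ref{cond:cov} holds, and let $x_n(\mu)=1+n(\mu-\mu_0)^2$. Uniformly over $\mu\in\Theta$,
\begin{equation}
\Gap_n(\mu)\le\log x_n(\mu)+\min\{r\log x_n(\mu),\mathcal A_n\}+4\log\{3+\log x_n(\mu)\}+\omega_n+O_p(1).
\label{eq:local}
\end{equation}
Moreover, there is $\delta_0>0$ such that, with probability tending to one, $T_n\le\Tp$ on $\Theta$ and $T_n(\mu)=\Tp(\mu)$ whenever $|\mu-\mu_0|\le\delta_0$.
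\end{enumerate}
\end{theorem}

The first three terms in \eqref{eq:global} sum to $\log n+O(\log\log n)$.
For a design that is never refitted, part~(i) thus shows that $\exp\{T_n(\mu)/2\}$, divided by $\sqrt n$ and a deterministic polylogarithmic factor, is an $e$-process.
The power of $n$ does not depend on the number of auxiliary equations, and their covariance may be singular.
Part~(ii) places no restriction on refitting and covers every design allowed in \eqref{eq:source}.

\begin{corollary}
\label{cor:window}
Assume the conditions of Theorem~\ref{thm:main}(ii).
\begin{enumerate}
\item[(i)] Fix any $C\in\R$ and let $E_n^\circ(\mu)=\min\bigl(E_n(\mu),\exp[\{T_n(\mu)-\log n+C\}/2]\bigr)$.
This is an $e$-process.
For every $\nu>r/(2q)$, with probability tending to one,
\begin{equation}
2\log E_n^\circ(\mu)+\log n-C=\Tp(\mu)\qquad\text{for all }|\mu-\mu_0|\le n^{-\nu}.
\label{eq:exact}
\end{equation}
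If $\mathcal A_n=o_p(\log n)$, the same holds for every $\nu>0$.
\item[(ii)] For fixed $\alpha\in(0,1)$ and $\epsilon>0$, with probability tending to one, every point of $\mathcal C_n$ lies within $(1+\epsilon)(2\VEL\log\log n/n)^{1/2}$ of $\mu_0$.
\end{enumerate}
\end{corollary}

The truncation in part~(i) only discards evidence.
Its purpose is to put the conclusion in the form \eqref{eq:source}.

\begin{remark}
Rare refitting costs no first-order efficiency.
Corollary~4.1 of \citet{gao2026} shows that their learned audit rule attains the oracle variance when the fitted mean, standard deviation and threshold are consistent, the oracle threshold is unique and interior, and the oracle covariance is positive definite.
Consistent fits remain consistent if they are renewed only at the times $2^{2^k}$.
For this schedule $K_n=O(\log\log n)$, so the oracle variance is compatible with the global penalty $\log n+O_p(\log\log n)$.
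\end{remark}

\begin{remark}
\label{rem:linear}
The projected process in \eqref{eq:source} does not satisfy a bound of the form \eqref{eq:global}, even without refitting.
Let $Y_t$ be Bernoulli, $\pi_t=1/2$ and $h_t=1$.
For every fixed $\mu\ne\mu_0$ close enough to $\mu_0$,
\[
\liminf_n n^{-1}\{T_n(\mu)-2\log E_n^{\mathrm{proj}}(\mu)\}>0\qquad\text{almost surely}.
\]
\end{remark}

\subsection{Lower Bounds and the Cost of Refitting}

Fix $\nu\in[0,1/2)$ and let $\Delta_n=n^{-\nu}/(36L\sqrt q)$.
For a schedule $\Sch$, define
\[
H_n=\sum\Bigl(1-\frac s{s'}\Bigr),
\]
where the sum runs over consecutive elements $s<s'$ of $(\Sch\cap[\Delta_n^{-2},n))\cup\{n\}$.
Widely separated refits contribute almost one each, and $H_n\le\log n$ in all cases.

\begin{theorem}
\label{thm:lower}
Let $r\ge2$ and $\Theta=[1/4,3/4]$, let $\Sch$ be any schedule, and let $\mathcal N\subseteq\mathbb N$ be infinite.
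There are laws $P_p$ with mean $p\in(1/4,3/4)$, a single design following $\Sch$, and an increasing sequence $(n_i)$ in $\mathcal N$ with the following properties.
Conditions~\ref{cond:basic}--\ref{cond:as} hold under every $P_p$, and one may take $C_G=3$.
If $\mathcal E_n(\mu)\ge0$ are any $\F_n$-measurable statistics with $\E_{P_\mu}[\mathcal E_n(\mu)]\le1$, then for Lebesgue-almost every $p\in[1/3,2/3]$ there are deterministic $\mu_n\in[p-\Delta_n,p]$ such that, under $P_p$ and along $n=n_i$,
\begin{equation}
T_n(\mu_n)-2\log\mathcal E_n(\mu_n)\ge(1-2\nu)\log n+rH_n-o_p(\log n).
\label{eq:lower}
\end{equation}
This holds for every $\Lambda$ satisfying \eqref{eq:safe}, and also with $\Tp$ in place of $T_n$.
\end{theorem}

The first term in \eqref{eq:lower} is the cost of not knowing the mean.
The second arises because refitting can make the profile statistic exceed twice the true log likelihood ratio, an excess that no valid procedure can reproduce.
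This happens even though the auxiliary vector in the construction converges uniformly to a fixed function.

\begin{corollary}
\label{cor:sharp}
Let $r\ge2$, and consider all laws and designs that satisfy Conditions~\ref{cond:basic}--\ref{cond:as} and follow a given schedule $\Sch$.
\begin{enumerate}
\item[(i)] If $\Sch$ consists of the multiples of a fixed integer, the right side of \eqref{eq:lower} equals $q(1-2\nu)\log n-o_p(\log n)$.
Hence the bound $q\log x_n(\mu)+O_p(\log\log n)$ implied by \eqref{eq:local} has the optimal coefficient.
For $\nu<r/(2q)$, no family of $e$-values guarantees \eqref{eq:exact}, even with a remainder $o_p(\log n)$.
\item[(ii)] An $e$-process guaranteeing $\sup_{\mu\in\Theta}\{T_n(\mu)-2\log E_n(\mu)\}\le\{1+o_p(1)\}\log n$ exists if and only if $D_n=o(\log n)$.
\end{enumerate}
\end{corollary}

For example, refitting at the times $2^{k^2}$ preserves the scalar penalty.
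Refitting at the times $2^k$ raises the worst-case coefficient of $\log n$ to at least $1+r/(2\log2)$.

\section{Conclusion}
\label{sec:conclusion}

We have extended the comparison between $e$-processes and profile empirical likelihood from the true mean to the whole parameter space.
Under unrestricted refitting, the scalar penalty can be kept up to distance $n^{-r/(2q)+o(1)}$, and for $r\ge2$ no further.
It can be kept everywhere when the refits occupy a vanishing fraction of the dyadic time scales.

Several limitations remain.
The constants in \eqref{eq:E} are explicit but conservative, so the projected process may be preferable at moderate sample sizes.
The average of the two processes is valid and loses at most a factor of two against either.
The lower bound is a worst case over designs and does not show that a particular learner causes the loss.
It does not cover $r=1$.
Finally, for schedules such as $2^k$, the upper and lower bounds on the cost of refitting agree only up to a constant factor.

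\begin{thebibliography}{99}
\bibitem[Agrawal and Ramdas(2026)]{agrawal2026} S.~Agrawal and A.~Ramdas. Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret. arXiv:2604.20172, 2026.
\bibitem[Angelopoulos et~al.(2023)]{angelopoulos2023} A.~N. Angelopoulos, S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic. Prediction-powered inference. \emph{Science}, 382:669--674, 2023.
\bibitem[Corenflos(2026)]{corenflos2026} A.~Corenflos. An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874, 2026.
\bibitem[Cover and Ordentlich(1996)]{cover1996} T.~M. Cover and E.~Ordentlich. Universal portfolios with side information. \emph{IEEE Transactions on Information Theory}, 42:348--363, 1996.
\bibitem[Gao et~al.(2026)]{gao2026} H.~Gao, J.~Hu, P.~Liu, and W.~Zhou. Anytime-valid empirical likelihood inference from LLM annotations with adaptive human auditing. arXiv:2611.15197, 2026.
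\bibitem[Howard et~al.(2021)]{howard2021} S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49:1055--1080, 2021.
\bibitem[Karampatziakis et~al.(2021)]{karampatziakis2021} N.~Karampatziakis, P.~Mineiro, and A.~Ramdas. Off-policy confidence sequences. In \emph{International Conference on Machine Learning}, 2021.
\bibitem[Lai and Wei(1982)]{lai1982} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10:154--166, 1982.
\bibitem[Lattimore(2023)]{lattimore2023} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In \emph{Conference on Learning Theory}, PMLR 195:2095--2113, 2023.
\bibitem[Orabona and Jun(2024)]{orabona2024} F.~Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Transactions on Information Theory}, 70:436--455, 2024.
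\bibitem[Owen(1988)]{owen1988} A.~B. Owen. Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika}, 75:237--249, 1988.
\bibitem[Qin and Lawless(1994)]{qin1994} J.~Qin and J.~Lawless. Empirical likelihood and general estimating equations. \emph{Annals of Statistics}, 22:300--325, 1994.
\bibitem[Ramdas et~al.(2023)]{ramdas2023} A.~Ramdas, P.~Gr\"unwald, V.~Vovk, and G.~Shafer. Game-theoretic statistics and safe anytime-valid inference. \emph{Statistical Science}, 38:576--601, 2023.
\bibitem[Rissanen(1984)]{rissanen1984} J.~Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Transactions on Information Theory}, 30:629--636, 1984.
\bibitem[Robbins(1970)]{robbins1970} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41:1397--1409, 1970.
\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86:1--27, 2024.
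\bibitem[Whitehouse et~al.(2023)]{whitehouse2023} J.~Whitehouse, Z.~S. Wu, and A.~Ramdas. Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100, 2023.
\bibitem[Zhang et~al.(2020)]{zhang2020} K.~W. Zhang, L.~Janson, and S.~A. Murphy. Inference for batched bandits. In \emph{Advances in Neural Information Processing Systems}, 2020.
\bibitem[Zrnic and Cand\`es(2024)]{zrnic2024} T.~Zrnic and E.~J. Cand\`es. Active statistical inference. In \emph{International Conference on Machine Learning}, 2024.
\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section{Proofs}

Under Condition~\ref{cond:basic}, $(Z_t,Y_t,U_t)$ is independent of $\F_{t-1}$, and $\E[R_t\mid\F_{t-1},Z_t,Y_t]=\pi_t$.
Hence $G_t(\mu_0)$ and $R_t/\pi_t-1$ are bounded martingale differences.
Orthogonality of martingale differences gives
\begin{equation}
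\sum_{t\le n}G_t(\mu_0)=O_p(\sqrt n),\qquad
\frac1n\sum_{t\le n}\frac{R_t}{\pi_t}\xrightarrow{p}1,\qquad
\frac1n\sum_{t\le n}G_t(\mu_0)G_t(\mu_0)^\top\xrightarrow{p}\Omega,
\label{eq:lln}
\end{equation}
where the last limit uses Condition~\ref{cond:cov}; see also \citet[Lemmas~A.1 and~A.2]{gao2026}.

\subsection{Proof of Theorem~\ref{thm:valid}}

In this subsection $\mu=\mu_0$ is suppressed, and $\E_{t-1}$ denotes expectation given $\F_{t-1}$.
Put $W_t(\lambda)=1+\lambda^\top g_t$, so that $\E_{t-1}W_t(\lambda)=1$.
Let $\Lambda_1=\Lambda+\Ball(1/L)$ and $\Lambda_2=\Lambda+\Ball(2/L)$.
By \eqref{eq:safe} and $\|g_t\|\le1$,
\[
W_t\ge2/L\ \text{ on }\Lambda_1,\qquad 1/L\le W_t\le2L\ \text{ on }\Lambda_2,\qquad\operatorname{diam}\Lambda_2\le3L.
\]

\begin{lemma}
\label{lem:smooth}
Fix the data, $\lambda\in\Lambda_1$ and $\tau\in(0,1]$.
Let $u$ be a random vector with mean zero, covariance $\Sigma$ and $\|u\|\le1/L$.
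For every finite interval $I$,
\[
e^{\tau\ell_I(\lambda)}\le\exp\Bigl(\frac{L^2}4\sum_{t\in I}g_t^\top\Sigma g_t\Bigr)\,\E_u\bigl[e^{\tau\ell_I(\lambda+u)}\bigr].
\]
\end{lemma}

\begin{proof}
The variable $x=u^\top g_t/W_t(\lambda)$ has mean zero and satisfies $|x|\le1/2$.
Since $\log(1+x)\ge x-x^2$ on this range, $\E_u\ell_I(\lambda+u)\ge\ell_I(\lambda)-(L^2/4)\sum_{t\in I}g_t^\top\Sigma g_t$.
Multiply by $\tau$ and apply Jensen's inequality.
\end{proof}

Given an $r\times r$ matrix $V\succeq rI_r$, \emph{$V$-smoothing} means applying Lemma~\ref{lem:smooth} with $u=(0,V^{-1/2}\upsilon/L)$, where $\upsilon$ is uniform on $[-1,1]^r$.
Then $\|u\|\le1/L$, and the auxiliary part of $u$ has density $(L/2)^r(\det V)^{1/2}$ on its support.
The exponent in the lemma becomes $\sum_{t\in I}z_t$, where $z_t=b_t^\top V^{-1}b_t/12\le1/12$.

For the next two lemmas, fix $\beta$ such that $\mathcal K=\{\kappa:(\beta,\kappa)\in\Lambda_1\}$ is nonempty.
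Let $\mathcal K^+=\mathcal K+\Ball(1/L)$.
This set is compact and convex, and $\{\beta\}\times\mathcal K^+\subseteq\Lambda_2$.
Define $\psi_n(\beta)=\max_{\kappa\in\mathcal K}\ell_n(\beta,\kappa)$, with $\psi_0(\beta)=0$.

\begin{lemma}
\label{lem:frozen}
Let $(s,s']$ be a frozen segment and $N\ge1$ a fixed integer.
There is a nonnegative supermartingale $(M_n)_{s\le n\le s'}$ with $M_s=1$ such that
\[
\exp\{\psi_n(\beta)-\psi_s(\beta)-\Ta((s,n])/2\}\le L^{4r}M_n\qquad\text{whenever }N\le n-s\le2N\text{ and }n\le s'.
\]
Moreover, $\E[\Ta((s,n])]\le16r\log L$ for each $n\in(s,s']$.
\end{lemma}

\begin{proof}
The segment is frozen, so $\Sigma_B=\E_{t-1}[b_tb_t^\top]$ and $\gamma=\E_{t-1}[a_tb_t]$ are $\F_s$-measurable and do not vary with $t\in(s,s']$.
Let $\kappa^*$ be the minimizer of least norm of $\frac12\kappa^\top\Sigma_B\kappa+\beta\gamma^\top\kappa$ over $\mathcal K^+$.
It is $\F_s$-measurable.
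For $\kappa\in\mathcal K^+$, write
\[
v=\kappa-\kappa^*,\qquad Q=v^\top\Sigma_Bv,\qquad y_t=\frac{v^\top b_t}{3L^2},\qquad F_t=\frac{W_t(\beta,\kappa)}{1+y_t}.
\]
Since $\|v\|\le3L$, we have $|y_t|\le1/L\le1/4$.
The optimality condition $v^\top(\Sigma_B\kappa^*+\beta\gamma)\ge0$ gives
\[
\E_{t-1}[W_t(\beta,\kappa)\,v^\top b_t]=v^\top(\Sigma_B\kappa+\beta\gamma)\ge Q.
\]
Using $(1+y)^{-1}\le1-y+4y^2/3$ for $|y|\le1/4$, together with $W_t\le2L$, we obtain
\begin{equation}
0\le F_t\le\frac{8L}3,\qquad
\E_{t-1}F_t\le1-\frac Q{3L^2}+\frac{8Q}{27L^3}\le1-\frac Q{6L^2}.
\label{eq:drift}
\end{equation}

Take $V=rI_r+LN\Sigma_B$.
Then $\E_{t-1}z_t=\operatorname{tr}(V^{-1}\Sigma_B)/12\le r/(12LN)$, and $e^{z_t}\le1+9z_t/8$.
By \eqref{eq:drift}, $\E_{t-1}[F_te^{z_t}]\le1-Q/(6L^2)+r/(4N)$.
Therefore
\[
M_n(\kappa)=\prod_{s<t\le n}F_t\exp\Bigl(z_t+\frac Q{6L^2}-\frac r{4N}\Bigr)
\]
is a nonnegative supermartingale with $M_s(\kappa)=1$.
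Also, $NQ/(6L^2)=(v^\top Vv-r\|v\|^2)/(6L^3)$ and $r\|v\|^2/(6L^3)\le r/2$.
For $N\le n-s\le2N$, it follows that
\begin{equation}
\prod_{s<t\le n}F_te^{z_t}\le e^{r}e^{-v^\top Vv/(6L^3)}M_n(\kappa).
\label{eq:gauss}
\end{equation}

The multiplier $(0,v/(3L^2))$ lies in $\Ball(1/L)\subseteq\Lambda$, so $\prod_{s<t\le n}(1+y_t)\le\exp\{\Ta((s,n])/2\}$.
Moreover, $\psi_n(\beta)-\psi_s(\beta)\le\max_{\kappa\in\mathcal K}\ell_{(s,n]}(\beta,\kappa)$.
Applying $V$-smoothing at this maximizer and then \eqref{eq:gauss} gives
\begin{equation}
e^{\psi_n(\beta)-\psi_s(\beta)-\Ta((s,n])/2}
\le\Bigl(\frac{eL}2\Bigr)^r(\det V)^{1/2}\int_{\mathcal K^+}e^{-v^\top Vv/(6L^3)}M_n(\kappa)\,d\kappa.
\label{eq:dom}
\end{equation}
The weights in the integral are $\F_s$-measurable, so the right side is a supermartingale by the conditional Tonelli theorem.
Its value at $n=s$ is positive and at most
\[
(eL/2)^r(6\pi L^3)^{r/2}\le(35L^5)^{r/2}\le L^{4r}.
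\]
Dividing it by its initial value gives the required $M_n$.

For the last claim, take $\beta=0$, $N=n-s$, $v=\kappa$ and $F_t=W_t(0,\kappa)^{1/2}$.
Since $(1+\sqrt{2L})^2\le4L$,
\[
\E_{t-1}F_t=1-\tfrac12\E_{t-1}(F_t-1)^2\le1-\frac Q{8L}\le1-\frac Q{6L^2}.
\]
Also $F_t\le8L/3$, so the derivation of \eqref{eq:gauss} applies to these factors.
Now $V$-smoothing with $\tau=1/2$ bounds $\exp\{\Ta((s,n])/4\}$ by the right side of \eqref{eq:dom}.
Thus $\E\exp\{\Ta((s,n])/4\}\le L^{4r}$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:free}
Let $(s,s']$ be a free segment.
There is a nonnegative martingale $(M_n)_{s\le n\le s'}$ with $M_s=1$ such that
\[
e^{\psi_n(\beta)-\psi_s(\beta)}\le L^{4r}\Bigl(\frac{r+s'}{r+\varrho_s}\Bigr)^{r/2}M_n\qquad\text{for }s\le n\le s'.
\]
\end{lemma}

\begin{proof}
Let $\kappa^*$ be the maximizer of least norm of $\ell_s(\beta,\cdot)$ over $\mathcal K$, and put $\bar\varrho=r+\varrho_s\le r+s'$.
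The Hessian of $\ell_s(\beta,\cdot)$ is at most $-\varrho_sI_r/(4L^2)$ on $\mathcal K$.
Since $\operatorname{diam}\mathcal K\le3L$, every $\kappa\in\mathcal K$ satisfies
\[
\ell_s(\beta,\kappa)\le\psi_s(\beta)-\frac{\varrho_s\|\kappa-\kappa^*\|^2}{8L^2}
\le\psi_s(\beta)+\frac{9r}8-\frac{\bar\varrho\|\kappa-\kappa^*\|^2}{8L^2}.
\]
Let $\kappa$ attain $\psi_n(\beta)$, and apply $V$-smoothing to $\ell_{(s,n]}$ at $(\beta,\kappa)$ with $V=(r+s')I_r$.
Then $\sum_tz_t\le1/12$.
Every perturbed value $\kappa'$ satisfies $\bar\varrho\|\kappa'-\kappa\|^2\le r/L^2$, and $\|\kappa-\kappa^*\|^2\ge\frac12\|\kappa'-\kappa^*\|^2-\|\kappa'-\kappa\|^2$.
Because $9r/8+1/12+r/(8L^4)\le5r/4$, we get
\[
e^{\psi_n(\beta)-\psi_s(\beta)}\le e^{5r/4}\Bigl(\frac L2\Bigr)^r(r+s')^{r/2}
\int_{\mathcal K^+}e^{-\bar\varrho\|\kappa'-\kappa^*\|^2/(16L^2)}\prod_{s<t\le n}W_t(\beta,\kappa')\,d\kappa'.
\]
The right side is a martingale.
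Its value at $n=s$ is positive and at most $\{4\pi e^{5/2}L^4(r+s')/\bar\varrho\}^{r/2}$, and $4\pi e^{5/2}<256\le L^4$.
Normalize as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
For a time $n$, write $\xi=\xi_n(\mu_0)$, and let $j\ge0$ be the least integer with $2^j\ge\sqrt\xi$.
Then $2^{j+1}+1\le5\sqrt\xi$ and $j\le1+\log\xi$.
We derive one bound for each branch of the minimum in \eqref{eq:E}.

For the branch $\mathcal A_n$, divide time into the cells $\{n\in(t_{k-1},t_k]:2^i\le n-t_{k-1}<2^{i+1}\}$, where $k\ge1$ and $i\ge0$.
Fix a nonempty cell and a value of $\beta$.
Apply Lemma~\ref{lem:frozen} or~\ref{lem:free} to each of the segments $1,\ldots,k$.
For a frozen segment $l<k$ use $N=t_l-t_{l-1}$, and for a frozen segment $k$ use $N=2^i$.
Extend each resulting process by one before its segment and by its final value afterwards.
Their product $M^{k,i,\beta}$ is a nonnegative supermartingale starting at one, because only one factor changes at each step.
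For $n$ in the cell, the increments of $\psi$ telescope, and $L^{-r/2}\le1/2$ gives
\[
e^{\psi_n(\beta)}\le2^{-k}e^{\mathcal A_n/2}M_n^{k,i,\beta}.
\]
If $\mathcal K$ is empty, set $\psi_n(\beta)=-\infty$ and $M^{k,i,\beta}\equiv1$.

Let $N_*=t_{k-1}+2^i$ and $\delta=1/(L\sqrt{q+N_*})$.
For $n$ in the cell, $N_*\le n<2N_*$ and $\|\widehat\lambda_n\|\le2^j\delta$.
Round the first coordinate of $\widehat\lambda_n$ at random, without bias, to an adjacent multiple of $\delta$.
The rounding error has size at most $\delta\le1/L$ and variance at most $\delta^2/4$.
The exponent in Lemma~\ref{lem:smooth} is then at most $L^2n\delta^2/16\le1/8$.
Writing $\overline M^{k,i,j}$ for the average of $M^{k,i,m\delta}$ over integers $|m|\le2^j$, we obtain
\begin{equation}
e^{\Tv_n/2}\le e^{1/8}\max_{|m|\le2^j}e^{\psi_n(m\delta)}
\le5e^{1/8}\sqrt\xi\;e^{\mathcal A_n/2}\,2^{-k}\overline M_n^{k,i,j}.
\label{eq:branch1}
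\end{equation}

For the other branch, let $2^{i'}\le n<2^{i'+1}$ and $\delta'=1/(L\sqrt{q+2^{i'}})$.
Round all $q$ coordinates of $\widehat\lambda_n$ independently and without bias to multiples of $\delta'$.
The error has norm at most $\delta'\sqrt q\le1/L$, and the exponent in Lemma~\ref{lem:smooth} is again at most $1/8$.
Let $\widetilde M_n^{i',j}$ be the average of the martingales $e^{\ell_n(m\delta')}$ over $m\in\{-2^j,\ldots,2^j\}^q$, where a term is replaced by one if $m\delta'\notin\Lambda_1$.
Then
\begin{equation}
e^{\Tv_n/2}\le e^{1/8}(5\sqrt\xi)^q\,\widetilde M_n^{i',j}.
\label{eq:branch2}
\end{equation}

The weights $\varpi_i=\{(i+4)\log^2(i+4)\}^{-1}$ and $w_j=\{(j+1)(j+2)\}^{-1}$, $i,j\ge0$, each sum to at most one.
Hence
\[
M_n=\frac12\sum_{k,i,j}2^{-k}\varpi_iw_j\overline M_n^{k,i,j}+\frac12\sum_{i,j}\varpi_iw_j\widetilde M_n^{i,j}
\]
is a nonnegative supermartingale with $M_0\le1$.
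The indices in \eqref{eq:branch1} and \eqref{eq:branch2} satisfy $i,i'\le\log_2n$ and $1/w_j\le(3+\log\xi)^2$.
Therefore
\[
e^{\Tv_n/2}\le10e^{1/8}\sqrt\xi\,\min\{e^{\mathcal A_n/2},(25\xi)^{r/2}\}\,(3+\log\xi)^2\,(4+\log_2n)\log^2(4+\log_2n)\,M_n.
\]
Since $2\log(10e^{1/8})<5$, this gives $E_n(\mu_0)\le M_n$.
Ville's inequality yields the coverage statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For (i), $\Lambda\subseteq\Ball(L)$ gives $\xi_n(\mu)\le\bar\xi_n$, and \eqref{eq:global} follows from \eqref{eq:E}.
By Lemma~\ref{lem:frozen}, each frozen segment contributes at most $25r\log L$ to $\E[\mathcal A_n]$.
If $\Sch=\emptyset$, there is one segment and $\mathcal A_n=\Ta((0,n])+9r\log L$.
In the dyadic partition, every free charge is at most
\[
\sup_{j\ge0}r\log\frac{r+2^{j+1}}{r+\varrho_{2^j}},
\]
which is almost surely finite under Condition~\ref{cond:as}.
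Since $K_n\le2D_n+3$, we get $\mathcal A_n=O_p(1+D_n)$.

For (ii), write $\Delta=\mu-\mu_0$ and $\bar g(\mu)=n^{-1}\sum_{t\le n}g_t(\mu)$.
We have $\|g_t(\mu)-g_t(\mu_0)\|\le|\Delta|/(\underline\pi C_G)$.
By \eqref{eq:lln}, there are $c,\delta_1>0$ such that, with probability tending to one, $n^{-1}\sum_tg_t(\mu)g_t(\mu)^\top\succeq cI_q$ for all $|\Delta|\le\delta_1$.
On this event, and for such $\Delta$, the Hessian of $\ell_n(\cdot;\mu)$ is at most $-ncI_q/(4L^2)$ on $\Lambda$.
Hence
\[
0\le\ell_n(\widehat\lambda_n(\mu);\mu)\le n\|\widehat\lambda_n(\mu)\|\,\|\bar g(\mu)\|-\frac{nc}{8L^2}\|\widehat\lambda_n(\mu)\|^2.
\]
For $|\Delta|>\delta_1$, we have $\|\widehat\lambda_n(\mu)\|\le L\le L|\Delta|/\delta_1$.
Thus, for a constant $C_1$ and uniformly on $\Theta$,
\begin{equation}
\|\widehat\lambda_n(\mu)\|\le O_p(n^{-1/2})+C_1|\Delta|.
\label{eq:mult}
\end{equation}
It follows that $\sup_\mu\xi_n(\mu)/x_n(\mu)=O_p(1)$.
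So $\pen_n(\mu)$ is bounded by the right side of \eqref{eq:local}, and $\Gap_n\le\pen_n$.

It remains to compare $T_n$ with $\Tp$.
For feasible weights and $\lambda\in\Lambda$, we have $\sum_tp_t\{1+\lambda^\top g_t(\mu)\}=1$.
The arithmetic--geometric mean inequality gives $\prod_tnp_t\le e^{-\ell_n(\lambda;\mu)}$, so
\begin{equation}
-2\log\mathcal R_n(\mu)\ge\Tv_n(\mu)\ge\Ta((0,n]).
\label{eq:weak}
\end{equation}
If $\widehat\lambda_n(\mu)$ is interior to $\Lambda$, the gradient vanishes there.
The weights $p_t=[n\{1+\widehat\lambda_n(\mu)^\top g_t(\mu)\}]^{-1}$ are then feasible, and the first inequality in \eqref{eq:weak} is an equality.
By \eqref{eq:mult}, this occurs for all $|\Delta|\le\delta_0$ with probability tending to one, provided that $C_1\delta_0<1/L$.

The same curvature bound shows that the auxiliary maximizer satisfies $\widehat\kappa=O_p(n^{-1/2})$ and that
\begin{equation}
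\Ta((0,n])=O_p(1).
\label{eq:auxtight}
\end{equation}
With probability tending to one, the weights $\widehat p_t=\{n(1+\widehat\kappa^\top b_t)\}^{-1}$ therefore sum to one and satisfy $\sum_t\widehat p_tb_t=0$.
Since $\max_t|n\widehat p_t-1|=o_p(1)$, \eqref{eq:lln} shows that the root $\widetilde\mu$ of the linear equation $\sum_t\widehat p_tA_t(\mu)=0$ converges in probability to $\mu_0$.
When $\widetilde\mu\in\Theta$, these weights give $-2\log\mathcal R_n(\widetilde\mu)\le\Ta((0,n])$.
With \eqref{eq:weak}, this yields $-2\log\sup_\Theta\mathcal R_n=\Ta((0,n])$, and both comparisons follow.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:window}}

\begin{proof}
For (i), $E_n^\circ\le E_n$, so $E_n^\circ$ is an $e$-process.
It suffices to treat $\nu<1/2$.
By \eqref{eq:local}, the supremum of $\Gap_n$ over $|\mu-\mu_0|\le n^{-\nu}$ is at most $\{q(1-2\nu)+o_p(1)\}\log n$.
If $\mathcal A_n=o_p(\log n)$, it is at most $\{1-2\nu+o_p(1)\}\log n$.
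In both stated cases the coefficient is below one.
With probability tending to one, $\Gap_n\le\log n-C$ throughout the window, so the second term attains the minimum defining $E_n^\circ$.
Theorem~\ref{thm:main}(ii) then gives \eqref{eq:exact}.

For (ii), let $S_t(\mu)=\VEL\,e_1^\top\Omega^{-1}G_t(\mu)$, in which $A_t(\mu)$ has coefficient one.
With $\Delta=\mu-\mu_0$, \eqref{eq:lln} gives, uniformly in $\mu$,
\[
\sum_{t\le n}S_t(\mu)=O_p(\sqrt n)-n\Delta\{1+o_p(1)\},\qquad
\frac1n\sum_{t\le n}S_t(\mu)^2=\VEL+o_p(1)+O(|\Delta|).
\]
For a small $\delta_2>0$ and $|\Delta|\le\delta_2$, the factors $1-\Delta S_t(\mu)/\VEL$ correspond to a multiplier in $\Ball(1/L)$.
Let $\varepsilon_n$ be the radius in the statement.
Since $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/4$, and $\sqrt n\,\varepsilon_n\to\infty$,
\[
\Tv_n(\mu)\ge\frac{n\Delta^2}{\VEL}\{1-O(\delta_2)-o_p(1)\}\qquad\text{uniformly over }\varepsilon_n\le|\Delta|\le\delta_2.
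\]
On the same range, the proof of \eqref{eq:local} gives $\pen_n(\mu)\le(n\Delta^2/\VEL)\{(1+\epsilon)^{-2}+o_p(1)\}$.
For small $\delta_2$, $E_n$ therefore diverges in probability, uniformly on this range.
For $|\Delta|>\delta_2$, use the multiplier chosen at $\mu_0+\operatorname{sign}(\Delta)\delta_2$.
Because $A_t(\mu)$ is nonincreasing in $\mu$, no factor decreases.
Thus $\Tv_n$ is of order $n$ there, whereas $\pen_n=O(\log n)$.
\end{proof}

\subsection{Proof of Remark~\ref{rem:linear}}

\begin{proof}
The process $E_n^{\mathrm{proj}}(\mu)$ averages the products $\prod_t\{1+\beta\,\widehat a_{t-1}(\mu)^\top G_t(\mu)\}$ over a compact set of $\beta$, with factors bounded away from zero.
The direction $\widehat a_t(\mu)$ is a continuously normalized multiple of $\widehat\Omega_t(\mu)^{-1}e_1$, where $\widehat\Omega_t(\mu)$ is the sample second-moment matrix plus a vanishing ridge.
Here $\E[A_t(\mu)B_t]=\mu_0-\mu$ and $B_t^2=1$.
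So $\widehat a_t(\mu)$ converges almost surely to a multiple of $(1,\mu-\mu_0)^\top$.
The population dual criterion is
\[
\E\log\{1+\beta A_t(\mu)+\kappa B_t\}
=\tfrac12\log(1-\kappa^2)+\tfrac12\E\log\Bigl\{1+\frac{2\beta}{1+\kappa}(Y_t-\mu)\Bigr\}.
\]
Its unique maximizer is $\kappa=0$, $\beta=(\mu_0-\mu)/\{2\mu(1-\mu)\}$.
After rescaling, this point lies in $\Lambda$ for $\mu$ near $\mu_0$.
It is not on the line spanned by $(1,\mu-\mu_0)^\top$.
By the uniform law of large numbers, $T_n(\mu)/(2n)$ converges to the maximum of the criterion.
In contrast, $\limsup_nn^{-1}\log E_n^{\mathrm{proj}}(\mu)$ is at most the maximum over a compact part of that line, which is strictly smaller.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textit{The model.}
Let $Z_t\in\{1,\ldots,r\}$ have probabilities $p_1=p$ and $p_j=(1-p)/(r-1)$ for $j\ge2$.
Let $Y_t=y_{Z_t}$, where $y_j=\mathbf 1\{j=1\}$, and let $\F_0$ be trivial.
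Take $\pi_t=1/2$, so that the $\epsilon_t=2R_t-1$ are independent uniform signs, independent of $(Z_t)$.
Let $h_t=c_{t,Z_t}e_{Z_t}$, where $e_j$ is the $j$th basis vector of $\R^r$ and the $c_{t,j}\in[1/2,3/2]$ are predictable.
Then
\[
A_t(\mu)=(1+\epsilon_t)(Y_t-\mu),\qquad B_t=\epsilon_tc_{t,Z_t}e_{Z_t},\qquad\|G_t(\mu)\|\le3.
\]
The design below has $c_{t,j}\to1$ on every path.
At $c=1$, $B_t$ has covariance $\operatorname{diag}(p_j)$, and the residual of $A_t(p)$ after projection on $B_t$ is $Y_t-p$.
The limiting covariance is thus positive definite, and Conditions~\ref{cond:basic} and~\ref{cond:cov} hold.
Condition~\ref{cond:as} follows from the strong law of large numbers.

\textit{The design.}
Choose $n_1\in\mathcal N$ large.
Given $n_i$, let $\bar n_i$ be the least element of $\Sch\cap[n_i,\infty)$, or $n_i$ if there is none.
Choose $n_{i+1}\in\mathcal N$ with $\log n_{i+1}\ge\bar n_i^2$.

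Fix a stage $i$, and write $n=n_i$ and $\Delta=\Delta_n$.
Let $s_1<\cdots<s_{K-1}$ list $\Sch\cap[\Delta^{-2}\log^4n,n)$, and put $s_0=0$ and $s_K=n$.
For large $n_1$ we have $s_1\ge\Delta^{-2}\log^4n$, also when $K=1$.
If $\Sch$ is finite, we take $n_1$ so large that $K=1$ at every stage.
For $k\le K$ and $j\le r$, let $m_{kj}$ be the number of times $t\in(s_{k-1},s_k]$ with $Z_t=j$, and let $S_{kj}$ be the sum of their signs $\epsilon_t$.
With $0/0=0$, define
\[
N_{kj}=\sum_{l\le k}m_{lj},\qquad x_{0j}=0,\qquad x_{kj}=x_{k-1,j}+\frac{S_{kj}}{N_{kj}}.
\]
Let $\widehat p$ be the frequency of $Z_t=1$ up to time $s_1$, clipped to $[1/4,3/4]$.
Put $\widehat\phi_1=\Delta/\widehat p$ and $\widehat\phi_j=-\Delta/(1-\widehat p)$ for $j\ge2$.
For $k\ge2$ and $t\in(s_{k-1},s_k]$, set
\[
c_{t,j}=1+x_{k-1,j}/\widehat\phi_j,\qquad\text{clipped to }[1-1/\log n,\,1+1/\log n].
\]
Keep the last values until time $\bar n_i$.
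At all times not covered by a stage, set $c_{t,j}=1$.
Since $s_1>\bar n_{i-1}$, the stages do not overlap.
The design follows $\Sch$ and does not depend on $p$.

For $p\in[1/3,2/3]$, let $\mu_n=\mu_n(p)$ be the least multiple of $\Delta/\log n$ that is at least $p-\Delta$.
Then $\mu_n\in[p-\Delta,p]$ and $(p-\mu_n)/\Delta\to1$.
Put
\[
\theta=\frac{p-\mu_n}{\mu_n(1-\mu_n)},\qquad\Gamma_t=1+\theta(Y_t-\mu_n),\qquad\mathrm{LR}_n(p)=\prod_{t\le n}\Gamma_t.
\]
The factor $\Gamma_t$ equals $p/\mu_n$ if $Y_t=1$ and $(1-p)/(1-\mu_n)$ otherwise.
So $\mathrm{LR}_n(p)$ is the density of $P_p$ with respect to $P_{\mu_n}$ on $\F_n$.

\begin{lemma}
\label{lem:overshoot}
For each $p\in[1/3,2/3]$, under $P_p$ and along $n=n_i$,
\[
T_n(\mu_n)\ge2\log\mathrm{LR}_n(p)+rH_n-o_p(\log n).
\]
\end{lemma}

\begin{proof}
By the strong law, $\max_k|N_{kj}/(p_js_k)-1|\to0$.
In particular, $N_{1j}\ge1$ with probability tending to one.
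Conditionally on $(Z_t)$, the sequence $(x_{kj})_k$ is then a martingale with terminal variance $\sum_km_{kj}/N_{kj}^2\le2/N_{1j}$.
Doob's inequality gives $\max_k|x_{kj}|=O_p(\Delta/\log^2n)$.
Since $|\widehat\phi_j|\ge\Delta$, clipping is inactive with probability tending to one, and $c_j^*=1+x_{Kj}/\widehat\phi_j\xrightarrow{p}1$.

Consider the factors $W_t=1+\theta A_t(\mu_n)+\kappa^\top B_t$ with $\kappa_j=-\theta(y_j-\mu_n)/c_j^*$.
We have $0\le\theta\le6\Delta$, and $|\kappa_j|\le2\theta$ when $c_j^*\ge1/2$.
The rescaled multiplier $3(\theta,\kappa)$ then has norm at most $36\Delta\sqrt q\le1/L$.
Hence $\Tv_n(\mu_n)\ge2\sum_{t\le n}\log W_t$.

Let $\phi_j$ be the value of $1-1/\Gamma_t$ when $Z_t=j$.
Thus $\phi_1=(p-\mu_n)/p$ and $\phi_j=-(p-\mu_n)/(1-p)$ for $j\ge2$.
If $Z_t=j$, $t\in(s_{k-1},s_k]$ and $t>\bar n_{i-1}$, then
\[
\frac{W_t}{\Gamma_t}=1+\epsilon_t\phi_j\frac{c_j^*-c_{t,j}}{c_j^*}=1+f_j\epsilon_td_{kj},\qquad
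d_{kj}=x_{Kj}-x_{k-1,j},\quad f_j=\frac{\phi_j}{\widehat\phi_jc_j^*}\xrightarrow{p}1.
\]
Using the last expression also for $t\le\bar n_{i-1}$ changes the sum of logarithms by $O_p(\bar n_{i-1})=o_p(\log n)$.

Fix $j$ and drop it from the subscripts of $m,N,S,d,f$.
Since $\max_k|d_k|=o_p(1)$, the times with $Z_t=j$ contribute
\begin{equation}
2f\sum_kd_kS_k-\{1+o_p(1)\}\sum_km_kd_k^2+o_p(\log n)
\label{eq:contribution}
\end{equation}
to $2\sum_t\log(W_t/\Gamma_t)$.
The recursion $d_{k+1}=d_k-S_k/N_k$ gives
\[
N_kd_{k+1}^2-N_{k-1}d_k^2=m_kd_k^2-2d_kS_k+S_k^2/N_k.
\]
Summing over $k$, with $N_0=0$ and $d_{K+1}=0$, yields
\begin{equation}
2\sum_kd_kS_k-\sum_km_kd_k^2=\sum_k\frac{S_k^2}{N_k}.
\label{eq:identity}
\end{equation}
Given $(Z_t)$, the mean of $d_k^2$ is $\sum_{l\ge k}m_l/N_l^2$.
So both $\sum_km_kd_k^2$ and $\sum_kS_k^2/N_k$ have conditional mean $\sum_km_k/N_k\le1+\log n$.
All three sums in \eqref{eq:identity} are therefore $O_p(\log n)$, and \eqref{eq:contribution} equals
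\[
\sum_k\frac{S_k^2}{N_k}+o_p(\log n)=\sum_k\frac{S_k^2}{p_js_k}+o_p(\log n).
\]

The terms of the last sum are independent, with means $1-s_{k-1}/s_k$.
Since $\E S_k^4\le3(s_k-s_{k-1})^2$, the sum has variance $O(\log n)$.
Its mean differs from $H_n$ by $O(\log\log n)$.
Indeed, the term $k=1$ equals one, and by $1-s/s'\le\min\{1,\log(s'/s)\}$ the terms of $H_n$ with $s<\Delta^{-2}\log^4n$ total at most $1+4\log\log n$.
Each of the $r$ values of $j$ thus contributes $H_n+o_p(\log n)$.
Finally, \eqref{eq:auxtight} allows us to replace $\Tv_n$ by $T_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\bar Y_n=n^{-1}\sum_{t\le n}Y_t$, which is $\F_n$-measurable in this model.
Define the event
\[
\mathcal B_n(p)=\Bigl\{\mathcal E_n(\mu_n(p))\ge\frac{\log^3n}{\sqrt n\,\Delta}\,\mathrm{LR}_n(p),\quad|\bar Y_n-p|\le\frac{\log n}{\sqrt n}\Bigr\}.
\]
For a fixed grid point $\mu$, a change of measure and Tonelli's theorem give
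\[
\int_{\{p:\mu_n(p)=\mu\}}P_p\{\mathcal B_n(p)\}\,dp
\le\frac{\sqrt n\,\Delta}{\log^3n}\,\E_{P_\mu}\Bigl[\mathcal E_n(\mu)\int\mathbf 1\Bigl\{|\bar Y_n-p|\le\frac{\log n}{\sqrt n}\Bigr\}dp\Bigr]
\le\frac{2\Delta}{\log^2n}.
\]
There are at most $(\log n)/\Delta$ grid points, so $\int_{1/3}^{2/3}P_p\{\mathcal B_n(p)\}\,dp\le2/\log n$.
These bounds are summable along $(n_i)$.
Hence $P_p\{\mathcal B_{n_i}(p)\}\to0$ for almost every $p$.
By Chebyshev's inequality, the condition on $\bar Y_n$ holds with probability tending to one.
For such $p$, with probability tending to one,
\[
2\log\mathcal E_n(\mu_n)\le2\log\mathrm{LR}_n(p)-\log(n\Delta^2)+6\log\log n.
\]
Since $\log(n\Delta^2)=(1-2\nu)\log n+O(1)$, Lemma~\ref{lem:overshoot} gives \eqref{eq:lower}.
The statement for $\Tp$ follows from the inequality $T_n\le\Tp$ in Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}

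\begin{proof}
For (i), $H_n$ is a harmonic sum, and $H_n=\log(n\Delta_n^2)+O(1)=(1-2\nu)\log n+O(1)$.
The coefficient $q(1-2\nu)$ exceeds one exactly when $\nu<r/(2q)$.
Since $\Delta_n\le n^{-\nu}$, the points $\mu_n$ lie in the window of \eqref{eq:exact}.

For (ii), if $D_n=o(\log n)$, apply Theorem~\ref{thm:main}(i) with the dyadic partition.
Otherwise, there are $c>0$ and an infinite set $\mathcal N$ on which $D_n\ge c\log n$.
Take $\nu=0$, so that $\Delta_n^{-2}$ is constant.
Select one refit time from every second occupied dyadic interval between $\Delta_n^{-2}$ and $n$.
Consecutive selected times $s<s''$ satisfy $s''\ge2s$, and the terms of $H_n$ between them sum to at least $(s''-s)/s''\ge1/2$.
Hence $H_n\ge D_n/4-O(1)$.
Theorem~\ref{thm:lower} now provides a design under which every $e$-process loses at least $\{1+rc/4-o_p(1)\}\log n$ along a subsequence, for some law in the model.
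\end{proof}

\end{document}
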